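# The Geometric Cost of Gradient Domination in Non-Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian SPIDER minimizes an $L$-smooth, $\tau$-gradient dominated sum of $n$ losses with $\mathcal O((n+\tau L\sqrt n)\log\frac1\epsilon)$ gradient evaluations. No geometric quantity appears in this bound. We ask how small the manifold allows $\tau L$ to be. Our first result is a rigidity theorem. On any homogeneous manifold, either $\tau L$ is at least proportional to the initial distance to the solutions, or the non-Euclidean variable is redundant: it can be frozen at any value without changing the optimum. Thus Euclidean space is the only homogeneous manifold on which both assumptions can hold globally with a unique minimizer. We then determine the least value of $2\tau L$ when the minimizer is unique and domination is required only on a sublevel set. On hyperbolic space it is exactly the curvature parameter $\zeta$ that the bound appears to eliminate. On positive definite matrices it lies in $[\zeta-1,\zeta]$. On the Grassmannian $\mathrm{Gr}(k,d)$ with $k\le d/2$, it is $\Theta(k\sqrt d/p)$ if the sublevel set is to contain a random initial point with probability $1-p$.

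## 1 Introduction

We study the problem

$$\min_{x\in\mathcal M} f(x):=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

on a Riemannian manifold $\mathcal M$. Linear rates for non-convex instances of (1) usually rest on two assumptions. Gradients are $L$-Lipschitz under parallel transport, and $f$ is $\tau$-gradient dominated, meaning $f-f^*\le\tau\|\nabla f\|^2$.

Under these assumptions, R-SVRG [2] uses $\mathcal O((n+\tau L\zeta^{1/2}n^{2/3})\log\frac1\epsilon)$ gradient evaluations, where $\zeta\geq1$ grows with the negative curvature and the size of the domain. R-SRG [3] uses $\mathcal O((n+\tau^2L^2)\log\frac1\epsilon)$. Zhou, Yuan and Feng [1] impose both assumptions on all of $\mathcal M$ and obtain $\mathcal O((n+\tau L\sqrt n)\log\frac1\epsilon)$ for their R-GD-SPIDER method. They point to the absence of $\zeta$ as an advantage, and to principal component analysis (PCA) as a gradient dominated problem.

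Such comparisons treat $\tau L$ as a property of the loss alone. We ask which manifolds carry functions satisfying both assumptions, and how small the condition number $\kappa=2\tau L$ can be on them.

Two lines of work come closest. For *strongly geodesically convex* functions, negative curvature is known to force a condition number of order $\zeta$, as shown by Hamilton and Moitra [4] and by Criscitiello and Boumal [5, 6]. Strong convexity passes to geodesics and totally geodesic submanifolds, but gradient domination does not. For gradient dominated functions, Boumal, Criscitiello and Rebjock [7] proved that smooth examples on contractible manifolds are nonlinear least squares, and Sontag [8] extended this to weaker forms of domination. These structure theorems do not involve $L$, and they apply equally to Euclidean and hyperbolic space. A different incompatibility with smoothness, caused by changing the exponent in the domination inequality, appears in [9].

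In this paper we give a general obstruction and find the optimal condition number on the standard examples. Table 1 summarizes the results.

**Table 1.** Least condition number $\kappa=2\tau L$ of a loss with a unique minimizer that is gradient dominated on a sublevel set. Here $r$ is the radius in Definition 1, $-c^2$ is the least sectional curvature, $\zeta=cr\coth(cr)$, and $\delta$ is an eigengap.

| Manifold | Earlier work | This work |
|---|---|---|
| Homogeneous, not Euclidean | — | at least $r/b$, with $b$ depending only on $\mathcal M$ |
| Hyperbolic space | order $\zeta$ under strong convexity [4–6] | exactly $\zeta$ |
| Non-flat symmetric Hadamard space | order $\zeta$ under strong convexity, by restriction | between $\zeta-1$ and $\zeta$ |
| $\mathrm{Gr}(k,d)$, volume at least $1-p$ | $\tau=\mathcal O(\frac{d}{p^2\delta})$ for 1-PCA on a ball [2] | $\Theta(k\sqrt{d-k}/p)$ for $k\le d/2$ |

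The first row follows from a stronger statement, which does not require a unique minimizer. On positive definite matrices, for example, the global assumptions of [1] imply that *every* matrix has a scalar multiple that is a global minimizer. The next two rows show that $\zeta$ is still present in the R-GD-SPIDER bound, inside $\tau L$. The last row is caused by topology: the sphere is locally isometric to $\mathrm{Gr}(1,d)$, yet it admits $\kappa=2$ on all but an exponentially small part of its volume.

These results bound the parameter in the convergence guarantees. They are not oracle lower bounds.

## 2 Preliminaries

All manifolds are smooth, connected, complete, finite-dimensional and without boundary. A *Hadamard* manifold is simply connected with non-positive sectional curvature. A manifold is *cocompact* if the images of some compact set under its isometries cover it. Homogeneous manifolds and universal covers of compact manifolds are cocompact. We write $\mathrm d$ for distance and $\mathrm P_y^x$ for parallel transport.

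**Assumption 1 ($L$-smoothness).** The function $f$ is $C^1$, and along every minimizing geodesic,
$$\|\nabla f(x)-\mathrm P_y^x\nabla f(y)\|\le L\,\mathrm d(x,y).$$

By Jensen's inequality, this follows from the mean-square condition on the $f_i$ in [1, Assumption 1]. It implies

$$|f(\mathrm{Exp}_x v)-f(x)-\langle\nabla f(x),v\rangle|\le \tfrac L2\|v\|^2. \tag{2}$$

We also use a standard criterion (see [11]): a continuous $f$ is $L$-smooth if both functions $s\mapsto\pm f(\gamma(s))-\frac L2s^2$ are concave along every unit-speed geodesic $\gamma$.

Let $f^*=\inf f>-\infty$, let $u=f-f^*$, and let $S=\{u=0\}$.

**Definition 1 (Gradient domination up to a level).** For $\Delta>0$, the function $f$ is *$\tau$-gradient dominated up to level $\Delta$* if $u\le\tau\|\nabla f\|^2$ on $\Omega=\{u\le\Delta\}$. If $f$ is also $L$-smooth, we call it *admissible*, with condition number and radius
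$$\kappa=2\tau L,\qquad r=2\sqrt{\tau\Delta}.$$

For a descent method started at $x_0$, the natural level is $\Delta=u(x_0)$. The global definition in [1] asks for every $\Delta$ at once. By Lemma 1 below, $r\ge\mathrm d(x_0,S)$. Our lower bounds on $\kappa$ therefore remain true with the initial distance in place of $r$.

**Definition 2 (Gradient bound of a manifold).** Let $b(\mathcal N)$ be the supremum of $\|\nabla g(y)\|$ over all $y\in\mathcal N$ and all $1$-smooth functions $g$ on $\mathcal N$.

## 3 Geometry of Gradient Dominated Functions

We first prove the general rigidity theorem. We then obtain sharp bounds under negative curvature and on the Grassmannian.

### 3.1 Rigidity

The first lemma is classical (see, e.g., [10]). Let $\varphi_s$ denote the flow of $-\nabla f$.

**Lemma 1 (Bounded flow).** Let $f$ be admissible. On $\Omega$, the maps $\varphi_s$ converge uniformly to a map $\varphi_\infty:\Omega\to S$, and every trajectory has length at most $r$. On the level set $\{u=\Delta\}$ we have $\|\nabla f\|\ge Lr/\kappa$.

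Linear functions show that $b(\mathbb R^d)=\infty$. On many other manifolds, smoothness alone bounds the gradient.

**Lemma 2 (Bounded gradients).**

1. If $\mathcal N$ is compact, then $b(\mathcal N)\le\operatorname{diam}\mathcal N$.
2. If $\mathcal N$ is a Hadamard manifold of dimension at least two with curvature at most $-c^2<0$, then $b(\mathcal N)\le14/c$.
3. Every cocompact $\mathcal M$ is isometric to a product $\mathbb R^\ell\times\mathcal N$ with $b(\mathcal N)<\infty$. Here $\ell\geq0$ is the dimension of the space of parallel gradient fields on $\mathcal M$.

*Proof.* Both lemmas are proved in Appendix A. ∎

**Theorem 1.** Let $f$ be admissible on $\mathbb R^\ell\times\mathcal N$. If $r>\kappa\, b(\mathcal N)$, then
$$\min_{t\in\mathbb R^\ell}f(t,y)=f^*\qquad\text{for every }y\in\mathcal N .$$

*Proof.* A sublevel set fibers over $\mathcal N$, and no deformation of bounded length can push it off a fiber. See Appendix B. ∎

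The theorem makes no assumption on the solution set, which may be unbounded or non-smooth. Its threshold cannot be improved in general (Section 4).

**Corollary 1.** Let $\mathcal M=\mathbb R^\ell\times\mathcal N$ be cocompact, split as in Lemma 2.

1. If $f$ is $L$-smooth and globally gradient dominated, then every slice $\mathbb R^\ell\times\{y\}$ contains a global minimizer. In particular, $f$ is constant when $\ell=0$.
2. If $\mathcal M$ is not a Euclidean space, then every admissible $f$ with a unique minimizer has $\kappa\ge r/b(\mathcal N)$.

*Proof.* For part 1, apply Theorem 1 with $\Delta$ large. In part 2, $\mathcal N$ has more than one point, so the conclusion of Theorem 1 fails. ∎

On compact manifolds part 1 is elementary, since a maximizer is a critical point. Its content lies in the non-compact case. On hyperbolic space, the global assumptions of [1] admit only constants.

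Positive definite matrices with the affine-invariant metric split as $\mathbb R\times\{\det X=1\}$. The second factor has negative Ricci curvature and hence no nonzero parallel field. The slices are therefore the rays $\{e^tX\}$, which gives the statement in the introduction. Non-constant examples do exist here, such as $(\log\det X)^2$.

### 3.2 On negatively curved manifolds

Write $\zeta(s)=s\coth s$. The parameter of R-SVRG is $\zeta(cD)$, where $-c^2$ is a lower bound on the curvature and $D$ is the diameter of the domain.

**Theorem 2.** Let $\mathcal M$ be a Hadamard manifold of dimension at least two, and let $c>0$.

1. If the curvature is at most $-c^2$, then every admissible $f$ with a unique minimizer has $\kappa\ge\zeta(cr)$.
2. If $\mathcal M$ is a symmetric space whose *least* sectional curvature is $-c^2$, then every admissible $f$ with bounded $S$ has $\kappa\ge cr\ge\zeta(cr)-1$.
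3. If the curvature is at least $-c^2$, then for every $r>0$ there is an admissible $f$ of radius $r$ with a unique minimizer and $\kappa=\zeta(cr)$. Its set $\Omega$ is a ball of radius $r$.

*Proof.* We touch $\Omega$ from outside with a suitable geodesic sphere. See Appendix C. ∎

On hyperbolic space, then, giving up convexity does not improve the best condition number at all. Part 2 applies to positive definite matrices, where $c^2=1/2$ [12], although they contain flat planes. On both spaces the term $\tau L\sqrt n$ in the R-GD-SPIDER bound is at least $\frac12(\zeta(cr)-1)\sqrt n$ whenever the solution set is bounded.

### 3.3 On the Grassmannian

The experiments of [1] take place on the manifold $\mathrm{Gr}(k,d)$ of $k$-dimensional subspaces of $\mathbb R^d$. Distance is the Euclidean norm of the vector of principal angles, and we normalize the volume to one. By taking orthogonal complements, we may assume $k\le d/2$.

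No non-constant loss is globally gradient dominated here. We therefore ask that $\Omega$ contain a uniformly random initial point with probability at least $1-p$.

**Theorem 3.** Let $1\le k\le d/2$ and $0<p\le\frac14$. Let $\kappa^*$ be the infimum of $\kappa$ over admissible functions on $\mathrm{Gr}(k,d)$ with a unique minimizer and $\operatorname{vol}\Omega\ge1-p$. Then
$$\frac{k\sqrt{d-k}}{5p}\ \le\ \kappa^*\ \le\ \frac{1000\,k\sqrt{d-k}}{p}.$$

*Proof.* Every non-contractible loop must reach distance $r/\kappa$ from $\Omega$, and averaging over random loops gives the lower bound. The upper bound comes from an explicit function of the principal angles. See Appendix D. ∎

For the leading eigenvector, Zhang, Reddi and Sra [2] obtained $\tau=\mathcal O(d/(p^2\delta))$ on a ball that contains the initial point with probability $1-p$. Theorem 3 shows that, on sublevel sets, no redesign of the loss can remove the polynomial dependence on $d$ and $1/p$. It also gives the best possible dependence, jointly with $k$.

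## 4 Examples

The following examples show the role of each hypothesis.

**The threshold in Theorem 1 is exact.** On a circle of length $4$, the derivative of a $1$-smooth function is $1$-Lipschitz with mean zero, so $b=1$. Let $f=\int_0^{\mathrm d(\cdot,x_*)}\min(s,2-s)\,ds$. It has a unique minimizer and is admissible with $L=1$ and $\tau=\Delta=\frac12$. Here $r=\kappa b$.

**Smoothness under parallel transport is essential.** Gradient descent needs only the upper bound in (2), whereas the variance analysis in [1] compares transported gradients. Theorem 1 fails under the upper bound alone. In the half-space model of hyperbolic space, let $g$ be the logarithm of the height. It is geodesically concave with $\|\nabla g\|=1$. So $\frac12\max(g,0)^2$ satisfies the upper bound with $L=1$, is globally $\frac12$-gradient dominated, and is not constant.

**Corollary 1 needs cocompactness.** On a paraboloid of revolution, half the squared distance to the vertex has Hessian between $0$ and the identity. It has $\kappa=1$ at every level.

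**Theorem 3 is topological.** On the unit sphere in $\mathbb R^d$, let $f=\int_0^{\mathrm d(\cdot,x_*)}\min(s,2\pi-2s)\,ds$. This function is $2$-smooth, and it is $\frac12$-gradient dominated on the ball of radius $2\pi/3$. That ball has volume at least $1-e^{-d/8}$. Identifying antipodal points leaves the curvature unchanged but raises the best condition number from at most $2$ to order $\sqrt d$, for fixed $p$.

## 5 Conclusions

On homogeneous manifolds, global smoothness and global gradient domination together make the non-Euclidean variable redundant. Restricting domination to a sublevel set gives a useful class, but its condition number depends on the geometry. The cost is $\zeta$, up to an additive one, on symmetric Hadamard spaces, and $\Theta(k\sqrt d/p)$ on Grassmannians. We have not treated domination on flow-invariant sets other than sublevel sets.

## A Proofs of Lemmas 1 and 2

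### A.1 Proof of Lemma 1

The gradient is locally Lipschitz and grows at most linearly, so the flow exists for all time. It maps $\Omega$ into itself for $s\geq0$. Along a non-constant trajectory in $\Omega$,
$$\frac{du}{ds}=-\|\nabla f\|^2\le-\frac u\tau,\qquad \frac{d\sqrt u}{ds}\le-\frac{\|\nabla f\|}{2\sqrt\tau}.$$
The length traveled after time $s$ is therefore at most $2\sqrt{\tau u(\varphi_s x)}\le re^{-s/(2\tau)}$. This gives the length bound and uniform convergence to a point of $S$. Finally, $u=\Delta$ implies $\|\nabla f\|\ge\sqrt{\Delta/\tau}=Lr/\kappa$. ∎

### A.2 Proof of Lemma 2

**Part 1.** Compare $\nabla g(y)$ with the zero gradient at a maximizer of $g$.

**Part 2.** Rescale so that $c=1$. Let $g$ be $1$-smooth with $G=\|\nabla g(x)\|>0$. Let $\gamma$ be the unit-speed geodesic from $x$ in the direction of $\nabla g(x)$. Put $y=\gamma(1)$ and $z=\mathrm{Exp}_x(3v)$, where $v\perp\gamma'(0)$ is a unit vector.

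The function $\rho(s)=\mathrm d(\gamma(s),z)$ is convex with $\rho'(0)=0$, so $3\le\rho(1)\le4$. Hessian comparison gives $(\cosh\rho)''\ge\cosh\rho$. Hence $(\cosh\rho)'\cosh s-\cosh\rho\sinh s$ is non-decreasing and vanishes at $0$. It follows that $\rho'(1)\ge\tanh1>\frac34$, and
$$\langle\gamma'(1),\mathrm{Exp}_y^{-1}z\rangle=-\rho(1)\rho'(1)\le-\tfrac94 .$$
Since $\|\nabla g(y)-G\gamma'(1)\|\le1$, three applications of (2) give
$$g(y)\le g(x)+G+\tfrac12,\qquad g(z)\le g(y)-\tfrac94G+4+8,\qquad g(z)\ge g(x)-\tfrac92.$$
Together they yield $\frac54G\le17$, so $G<14$.

**Part 3.** Choose functions $h_1,\dots,h_\ell$ whose gradients form an orthonormal basis of the parallel gradient fields. Their flows give an isometry $\mathcal M\cong\mathbb R^\ell\times\mathcal N$, where $\mathcal N$ is their common zero set (see [13]). By construction, $\mathcal N$ has no nonzero parallel gradient field. Isometries of $\mathcal M$ preserve the space of parallel gradient fields and hence the splitting. So $\mathcal N$ is cocompact.

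Suppose that $1$-smooth functions $g_j$ on $\mathcal N$ satisfy $G_j=\|\nabla g_j(y_j)\|\to\infty$. After applying isometries, we may assume that the $y_j$ lie in one compact set. The functions $(g_j-g_j(y_j))/G_j$ are $G_j^{-1}$-smooth and have unit gradient at $y_j$. By Arzelà–Ascoli, a subsequence converges in $C^1_{\rm loc}$. The limit has a parallel unit gradient, a contradiction. ∎

## B Proof of Theorem 1

Step 1 follows the proof of Ehresmann's fibration theorem. Steps 2 and 3 adapt the classical top-degree argument for fiber bundles (compare [14]) to deformations of bounded length.

Write $b=b(\mathcal N)$ and $\nu=\dim\mathcal N$. We may assume $\nu\ge1$. Each function $f(t,\cdot)$ is $L$-smooth, so

$$\|\nabla_yf\|\le Lb. \tag{3}$$

Admissibility and (3) persist when $f$ is lifted to the universal cover, and the conclusion descends from it. We use nothing else about $b$, so we may assume that $\mathcal N$ is simply connected.

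**Step 1: a sublevel set is a fiber bundle.** The hypothesis $r>\kappa b$ says that $\Delta>\tau L^2b^2$. Choose
$$\tau L^2b^2<\Delta_1<\Delta_2<\Delta.$$
Let $E=\{u<\Delta_2\}$, and let $\Pi:E\to\mathcal N$ be the projection. Wherever $\Delta_1\le u\le\Delta$, domination and (3) give
$$\|\nabla_tf\|^2\ge\Delta_1/\tau-L^2b^2>0 .$$

Take a smooth function $\chi$ supported in $(\Delta_1,\Delta)$ and equal to $1$ near $\Delta_2$. Lift each smooth, compactly supported vector field $Y$ on $\mathcal N$ to
$$\widetilde Y=\Big(-\chi(u)\,\langle\nabla_yf,Y\rangle\frac{\nabla_tf}{\|\nabla_tf\|^2},\ Y\Big),$$
where the first component is zero when $\chi(u)=0$. This field is bounded and locally Lipschitz. It therefore has a complete continuous flow, which covers the flow of $Y$. The derivative of $u$ along it is $(1-\chi(u))\langle\nabla_yf,Y\rangle$, which vanishes when $u$ is near $\Delta_2$. So the flow preserves $E$ in both time directions.

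Near any $y\in\mathcal N$, choose $\nu$ such fields that agree locally with the coordinate fields of a chart. Composing their lifted flows gives a fiber-preserving homeomorphism $U\times\Pi^{-1}(y)\to\Pi^{-1}(U)$ over a small coordinate cube $U$. Since $\mathcal N$ is connected and $E\neq\emptyset$, the map $\Pi$ is a fiber bundle. Its fiber $\Phi$ is a non-empty open subset of $\mathbb R^\ell$.

**Step 2: chains over simplices.** We use singular homology with coefficients in $\mathbb Z/2$. Let $q\le\ell$ be the largest degree with $H_q(\Phi)\ne0$. Because $\mathcal N$ is simply connected, the groups $H_q(\Pi^{-1}(y))$ are identified independently of paths. Fix a nonzero class $\alpha$ in this common group.

Fix $y_0\in\mathcal N$. Choose a locally finite triangulation with $y_0$ in the interior of a $\nu$-simplex $\sigma_0$. Write $E_A=\Pi^{-1}(A)$, so that $E_\sigma\cong\sigma\times\Phi$ for each simplex $\sigma$. For each $j$-simplex $\sigma$ we construct a $(q+j)$-chain $z_\sigma$ in $E_\sigma$ such that

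$$\partial z_\sigma=\sum_{\sigma'\text{ facet of }\sigma}z_{\sigma'}. \tag{4}$$

- For $j=0$, take a cycle representing $\alpha$.
- For $j=1$, the two endpoint cycles are homologous in $E_\sigma$, so their sum is a boundary.
- For $j\ge2$, the right side of (4) is a cycle of degree $q+j-1>q$, so it is a boundary in $E_\sigma$.

We claim that $[z_\sigma]\ne0$ in $H_{q+j}(E_\sigma,E_{\partial\sigma})$. This holds for $j=0$. For $j\geq1$, fix a facet $\sigma'$ and let $\Lambda$ be the union of the other facets. The boundary map and excision give
$$H_{q+j}(E_\sigma,E_{\partial\sigma})\to H_{q+j-1}(E_{\partial\sigma},E_\Lambda)\cong H_{q+j-1}(E_{\sigma'},E_{\partial\sigma'}).$$
By (4), this map sends $[z_\sigma]$ to $[z_{\sigma'}]$. The claim follows by induction.

**Step 3: the flow cannot avoid the fiber.** Let $Z$ be the sum of $z_\sigma$ over the finitely many $\nu$-simplices that meet the closed ball $B(y_0,r)$. A $(\nu-1)$-simplex meeting this ball is a facet of exactly two of them. By (4), $\partial Z$ therefore lies over points at distance greater than $r$ from $y_0$.

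Put $E'=E\setminus\Pi^{-1}(y_0)$. Every summand of $Z$ except $z_{\sigma_0}$ lies in $E'$. By excision and Step 2,
$$[Z]=[z_{\sigma_0}]\ne0\quad\text{in}\quad H_{q+\nu}(E,E')\cong H_{q+\nu}(E_{\sigma_0},E_{\partial\sigma_0}).$$

By Lemma 1, $(\varphi_s)_{s\in[0,\infty]}$ is a homotopy within $E$ that moves each point by at most $r$. It keeps $\partial Z$ inside $E'$, so $[\varphi_\infty Z]=[Z]\ne0$. The chain $\varphi_\infty Z$ lies in $S$, and hence $S\not\subset E'$. Thus $f$ has a global minimizer of the form $(t,y_0)$. ∎

## C Proof of Theorem 2

In parts 1 and 2, $\Omega$ is compact by Lemma 1. Fix $z\in\mathcal M$. Let $x\in\Omega$ be farthest from $z$, at distance $R>0$, and let $e$ be the outward unit normal at $x$ to the sphere of radius $R$ about $z$.

Outside this sphere we have $u>\Delta$. Hence $u\ge\Delta$ on the sphere, with equality at $x$. It follows that $\nabla f(x)=Ge$ with $G\ge0$, and Lemma 1 gives $G\ge Lr/\kappa$.

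Let $\lambda\geq0$ be a principal curvature of the sphere at $x$, with unit direction $v$. The intrinsic geodesic $\eta$ of the sphere in direction $v$ satisfies $\mathrm{Exp}_x^{-1}\eta(s)=sv-\frac12\lambda s^2e+o(s^2)$. By (2),
$$0\le f(\eta(s))-f(x)\le\tfrac12(L-G\lambda)s^2+o(s^2).$$
So $L\geq G\lambda$, and therefore

$$\kappa\ge r\lambda. \tag{5}$$

**Part 1.** Take $z$ to be the minimizer. Then $R\le r$, and Hessian comparison gives $\lambda\ge c\coth(cR)\ge c\coth(cr)$. Now apply (5).

**Part 2.** For a unit vector $v$, let $-c(v)^2$ be the least sectional curvature of a plane containing $v$, with $c(v)\geq0$. The curvature tensor is parallel, so $c(\gamma')$ is constant along each unit-speed geodesic $\gamma$. The Jacobi equation then shows that the sphere of radius $R$ about $\gamma(0)$ has principal curvature $c(\gamma')\coth(c(\gamma')R)\ge c(\gamma')$ at $\gamma(R)$, whenever $c(\gamma')>0$.

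Choose $\gamma$ with $\gamma(0)\in S$ and $c(\gamma')=c$. Let $z_j=\gamma(-j)$, and let $v_j$ be the direction from $z_j$ to a farthest point of $\Omega$. Since $\Omega$ is bounded, triangle comparison shows that the angle between $v_j$ and $\gamma'(-j)$ tends to zero. By homogeneity, $c(\cdot)$ has the same modulus of continuity on every unit tangent sphere. Hence $c(v_j)\to c$, and (5) gives $\kappa\ge cr$. Finally, $\zeta(s)\le1+s$.

**Part 3.** Let $f=\int_0^{\mathrm d(\cdot,x_*)}\min(s,r)\,ds$. At distance $s$ from $x_*$, its radial second derivative lies in $[0,1]$. By comparison, its tangential Hessian eigenvalues lie between $0$ and $\min(s,r)\,c\coth(cs)\le\zeta(cr)$. So $f$ is $\zeta(cr)$-smooth. On the ball of radius $r$ we have $f=\frac12\|\nabla f\|^2$. Take $\tau=\frac12$ and $\Delta=r^2/2$. ∎

## D Proof of Theorem 3

Let $m=k(d-k)$. Let $\theta(x)\in[0,\frac\pi2]^k$ be the vector of principal angles between $x$ and the minimizer $x_*$, in decreasing order.

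### D.1 The lower bound

**Step 1: the radius is large.** For uniformly random $x$,
$$\mathbb E\sum_i\sin^2\theta_i=k-k^2/d\ge k/2.$$
The sum is at most $k$ everywhere, and by Lemma 1 it is at most $r^2$ on $\Omega$. Hence $k/2\le r^2+pk$, which gives $r\ge\sqrt k/2$.

**Step 2: loops near $\Omega$ are contractible.** Put $\rho=r/\kappa$. Suppose that $0<s=\mathrm d(x,\Omega)<\rho$, and let $y\in\Omega$ be a nearest point. Then $u(y)=\Delta$ and $\|\nabla f(y)\|\ge L\rho$. Near $y$ the boundary of $\Omega$ is a $C^1$ hypersurface, so a minimizing unit-speed geodesic $\eta$ from $y$ to $x$ leaves in the direction of $\nabla f(y)$. Smoothness gives
$$\langle\nabla f(x),\eta'(s)\rangle\ge L(\rho-s).$$
By the first variation formula, the flow $\varphi$ decreases the distance to $\Omega$ at rate at least $L(\rho-s)$.

Any loop in $\{\mathrm d(\cdot,\Omega)<\rho\}$ is therefore carried into $\Omega$ in finite time. By Lemma 1 it then contracts to $x_*$.

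**Step 3: a Crofton-type average.** Let $q_1,\dots,q_d$ be a uniformly random orthonormal basis, and consider the loop
$$\gamma(s)=\operatorname{span}(q_1\cos s+q_{k+1}\sin s,\ q_2,\dots,q_k),\qquad 0\le s\le\pi .$$
Its lift to the oriented Grassmannian is not closed, so it is not contractible.

Let $g=(1-\mathrm d(\cdot,\Omega)/\rho)_+$. By Step 2, $g$ vanishes somewhere on $\gamma$. The total variation of $g\circ\gamma$ is thus at least $2g(\gamma(0))$.

For each fixed $s$, the point $\gamma(s)$ is uniform. Conditionally on it, $\gamma'(s)=v_1v_2^\top$, where $v_1$ and $v_2$ are independent uniform unit vectors in $\gamma(s)^\perp$ and $\gamma(s)$. Every tangent vector $W$ at this point therefore satisfies $\mathbb E\langle W,\gamma'(s)\rangle^2=\|W\|^2/m$.

The Lipschitz function $g$ is differentiable almost everywhere. Where its gradient exists, it has norm at most $1/\rho$ and vanishes on $\Omega$. By Fubini and Cauchy–Schwarz,
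$$2(1-p)\le\mathbb E\int_0^\pi|(g\circ\gamma)'|\,ds\le\frac{\pi\,\mathbb E\|\nabla g\|}{\sqrt m}\le\frac{\pi p}{\rho\sqrt m}.$$
Combining this with Step 1 gives
$$\kappa=\frac r\rho\ge\frac{3\sqrt{km}}{4\pi p}\ge\frac{k\sqrt{d-k}}{5p}.\qquad∎$$

### D.2 Two auxiliary lemmas

**Lemma 3.** Let $F:[0,\frac\pi2]^k\to\mathbb R$ be permutation invariant with $L$-Lipschitz gradient. Suppose that $\partial_iF=0$ whenever $\theta_i\in\{0,\frac\pi2\}$. Then $f=F\circ\theta$ is $L$-smooth on $\mathrm{Gr}(k,d)$, and $\|\nabla f(x)\|\ge\|\nabla F(\theta(x))\|$.

*Proof.* By [15], the vector $|\theta(y)-\theta(z)|$ is weakly majorized by the principal angles between $y$ and $z$. In particular,

$$\|\theta(y)-\theta(z)\|\le\mathrm d(y,z). \tag{6}$$

Fix $x$, and write $\theta=\theta(x)$ and $\theta'=\theta-\nabla F(\theta)/L$. The boundary condition gives $|\partial_iF|\le L\min(\theta_i,\frac\pi2-\theta_i)$. Swapping two coordinates gives $|\partial_iF-\partial_jF|\le L|\theta_i-\theta_j|$. So $\theta'$ is again a decreasing vector in the cube.

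Write $x=\operatorname{span}(e_i\cos\theta_i+e_i'\sin\theta_i)_{i\le k}$ with orthonormal vectors $e_i\in x_*$ and $e_i'\in x_*^\perp$. Replacing $\theta$ by $\theta'$ defines a point $z$ with $\theta(z)=\theta'$ and $\mathrm d(x,z)=\|\theta-\theta'\|$. The quadratic upper bound for $F$ and (6) give, for all $y$,
$$f(y)\le F(\theta)-\frac{\|\nabla F(\theta)\|^2}{2L}+\frac L2\,\mathrm d(y,z)^2,$$
with equality at $y=x$.

The Grassmannian has non-negative curvature, so $\mathrm d(\gamma(s),z)^2-s^2$ is concave along unit-speed geodesics $\gamma$. Thus $f(\gamma(s))-\frac L2s^2$ is an infimum of concave functions. The same argument applies to $-F$, so $f$ is $L$-smooth by the criterion in Section 2. Finally, moving from $x$ toward $z$ decreases $f$ at initial rate at least $L\,\mathrm d(x,z)=\|\nabla F(\theta)\|$. ∎

**Lemma 4.** With probability at least $1-p$, a uniformly random $x$ satisfies $\sum_i(\frac\pi2-\theta_i)^{-2}\le100m/p^2$.

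*Proof.* We use a Gaussian test vector, as in [16]. Take $x_*$ to be the span of the first $k$ coordinate vectors. Represent $x$ as the column span of a standard Gaussian matrix with top $k\times k$ block $G_1$ and bottom block $G_2$. The singular values of $X=G_2G_1^{-1}$ are $\tan\theta_i$. The sum in question is therefore at most $\sum_i\sec^2\theta_i=k+\|X\|_F^2$.

Let $v\sim N(0,I_k)$ be independent of $X$. The norm of a column of $G_1^{-1}$ is the reciprocal of the distance from the corresponding row of $G_1$ to the span of the other rows. By rotation invariance, $\|Xv\|$ thus has the law of $\chi_k\chi_{d-k}/|Z|$, with independent chi variables and a standard normal $Z$. Hence
$$\Pr(\|Xv\|\ge s/2)\le2\sqrt{2/\pi}\,\sqrt m/s .$$
Conditionally on $X$, we have $\mathbb E\|Xv\|^2=\|X\|_F^2$ and $\mathbb E\|Xv\|^4\le3\|X\|_F^4$. The Paley–Zygmund inequality gives $\|Xv\|\ge\|X\|_F/2$ with conditional probability at least $3/16$. So $\Pr(\|X\|_F\ge s)\le9\sqrt m/s$. Take $s=9\sqrt m/p$ and use $k\le m$. ∎

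### D.3 The upper bound

Set $w=p/(10\sqrt m)$ and $h=w\sqrt k\le1$. We apply Lemma 3 to a sum $F=F_1+F_2$. The first term is a smoothed function of the largest angle. The second excludes points at which too many angles are close to $\frac\pi2$.

**The first term.** Define $\psi$ on $[0,\frac\pi2]$ by $\psi(0)=0$ and $\psi'(a)=\min(ha,\frac\pi2-a)$. Extend it by constants to $\mathbb R$, so that $\psi'$ is $1$-Lipschitz. For $\theta$ in the cube, let
$$F_1(\theta)=\min_{y\in\mathbb R^k}\Big\{\max_i\psi(y_i)+\|\theta-y\|^2\Big\}=\min_{0\le a\le\pi/2}\Big\{\psi(a)+\sum_i(\theta_i-a)_+^2\Big\}.$$

The function $F_1-\|\theta\|^2$ is concave, being a minimum of affine functions. The function $F_1+\|\theta\|^2$ is convex, being the minimum over $y$ of the jointly convex expression $\max_i\psi(y_i)+\frac12\|y\|^2+\frac12\|y-2\theta\|^2$. So $\nabla F_1$ is $2$-Lipschitz.

In the second formula, the objective is strictly convex on $[0,\max_i\theta_i]$ and strictly increasing afterwards. Its derivative is non-positive at $0$ and non-negative at $\max_i\theta_i$. The minimizer $a=a(\theta)$ is therefore unique, and

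$$\partial_iF_1=2(\theta_i-a)_+,\qquad\sum_i\partial_iF_1=\psi'(a). \tag{7}$$

If some $\theta_i=\frac\pi2$, then $a=\frac\pi2$. Hence $\partial_iF_1=0$ whenever $\theta_i\in\{0,\frac\pi2\}$.

**The second term.** The set
$$K=\Big\{y\in(-\infty,\tfrac\pi2)^k:\ \sum_i(\tfrac\pi2-y_i)^{-2}\le w^{-2}\Big\}$$
is closed, convex and preserved by decreasing any coordinate. Let
$$H(y)=\int_0^{\operatorname{dist}(y,K)}\min(s,w)\,ds.$$
This is the Moreau envelope of $w\operatorname{dist}(\cdot,K)$. Its gradient is $1$-Lipschitz, has norm at most $w$, and has non-negative entries.

Define $\beta(0)=0$ and $\beta'(s)=\min\big(1,\frac sw,\frac{\pi/2-s}w\big)$, so that $s-w\le\beta(s)\le s$. Put $F_2(\theta)=H(\beta(\theta))$, with $\beta$ applied coordinatewise. Its gradient has non-negative entries and Lipschitz constant at most $1+w\cdot\frac1w=2$. The boundary condition holds because $\beta'(0)=\beta'(\frac\pi2)=0$.

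Lemma 3 now applies to $F$ with $L=4$, and $\|\nabla F\|\ge\|\nabla F_1\|$. The function $F$ is non-negative and vanishes exactly at $\theta=0$.

**Volume of the sublevel set.** Let $\Delta=\psi(\frac\pi2-w)$. If $\theta\in K$, then $F_2=0$ and $F_1\le\psi(\max_i\theta_i)\le\Delta$. By Lemma 4, $\operatorname{vol}\Omega\ge1-p$.

**Gradient domination.** Suppose $0<F(\theta)\le\Delta$. Write $T=\frac\pi2-a$ and $j=\#\{i:\theta_i>a\}$. Since $\psi(a)\le\Delta$, we have $T\ge w$. By (7), $a>0$ and $j\ge1$.

We claim that $j<10T^2/w^2$. Suppose not. Each of the $j$ counted coordinates satisfies $\frac\pi2-\beta(\theta_i)<T+w\le2T$. A point of $K$ has at most $9T^2/w^2$ coordinates within $3T$ of $\frac\pi2$. It therefore differs from $\beta(\theta)$ by at least $T$ in at least $T^2/w^2$ coordinates. So $\operatorname{dist}(\beta(\theta),K)\ge T^2/w\ge w$, and $F_2\ge T^2/2$. But then
$$F\ge\psi(a)+T^2/2\ge\psi(\tfrac\pi2)>\Delta,$$
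a contradiction.

The claim, (7) and Cauchy–Schwarz give
$$\|\nabla F\|^2\ge\frac{\psi'(a)^2}{j}\ge\min\Big(\frac{h^2a^2}k,\frac{w^2}{10}\Big)=w^2\min\big(a^2,\tfrac1{10}\big).$$

- If $a^2\ge\frac1{10}$, then $F\le\psi(\frac\pi2)\le\frac54h\le\frac{25h}{2w^2}\|\nabla F\|^2$.
- If $a^2<\frac1{10}$, then (7) gives $\max_i\theta_i\le a+\frac12ha<\frac12$. Since $k\le w^{-2}$, this implies $\theta\in K$ and $F_2=0$. Therefore $F\le\psi(a)+\frac14\psi'(a)^2\le ha^2\le\frac h{w^2}\|\nabla F\|^2$.

Thus $f=F\circ\theta$ is admissible with $\tau=25h/(2w^2)$ and $L=4$. Its condition number is
$$\kappa=\frac{100\sqrt k}{w}=\frac{1000\,k\sqrt{d-k}}p.\qquad∎$$
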